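# A Short Proof of Dong's Estimate for the Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proximal point algorithm for a maximal monotone operator on a real Hilbert space. Assuming that the operator has a zero and that the squares of the regularization parameters have infinite sum, Dong estimated the distance from the origin to the operator's value at each iterate. We derive his theorem from one chain of inequalities, which sums the basic descent inequality over the second half of the iteration, the halves being measured by the squared parameters. The auxiliary sequence in the theorem can then be taken to be the distance from the halfway iterate to the solution set, and no lemma on sequences or series is needed. Under the same assumptions, the same chain gives the known little-o rate, whether or not the iterates converge strongly.

**Keywords** Monotone operator · Proximal point algorithm · Rate of convergence · Olivier's theorem

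## 1 Introduction

This paper concerns the speed of the proximal point algorithm when it is used to find a zero of a maximal monotone operator on a real Hilbert space. We assume throughout that a zero exists, and we measure progress by the residual, that is, the distance from the origin to the operator's value at the current iterate.

The algorithm goes back to Martinet [1] and Rockafellar [2]. Brézis and Lions [3, Proposition 8] proved that the squared residual, multiplied by the sum of the squared regularization parameters used so far, stays bounded. For parameters whose squares have infinite sum, Dong [4, Theorem 3.1] gave a refined estimate, by which this product tends to zero if the iterates converge strongly. His proof rests on a lemma about three sequences, which uses a weighted harmonic mean and the Silverman–Toeplitz theorem. He later removed the requirement of strong convergence [5]; see Matsushita [6] for a related result on the Krasnosel'skii–Mann iteration.

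Such little-o rates descend from Olivier's theorem [7] that a nonincreasing summable sequence is $o(1/k)$. Its textbook proof sums the terms with indices between $k/2$ and $k$. Davis and Yin [8, Lemma 3] applied this device to weighted series, but halving the index loses the rate for general weights. Recently, Combettes and Madariaga [9] proved stochastic extensions of the classical weighted form of Olivier's theorem, and deduced the little-o rate for a proximal point algorithm with random errors. The weighted Olivier theorem gives the shortest earlier route to Dong's theorem that we know.

It is natural to ask whether the theorem needs any such auxiliary result. We show that it does not. If we halve the sum of the squared parameters instead of the index, then a single finite sum produces Dong's inequality, with its constant 2 and an explicit auxiliary sequence, together with the little-o rate. The halving idea and the little-o rate are both known; our contribution is this direct proof.

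Section 2 fixes the notation and proves two classical one-step inequalities. Section 3 proves the theorem and compares the proof with earlier ones. Section 4 concludes.

## 2 Preliminary Results

Let $H$ be a real Hilbert space, of finite or infinite dimension. For a nonempty set $U\subseteq H$, we write $|x-U|=|U-x|:=\inf_{u\in U}\|x-u\|$. We identify an operator with its graph.

**Definition 2.1** An operator $A:H\rightrightarrows H$ is monotone iff
$$\langle x-y,\,w-v\rangle\ge 0\quad\text{for all }(x,w),(y,v)\in A.$$
It is maximal monotone iff, in addition, no other monotone operator contains it.

From now on, $A$ is maximal monotone and $A^{-1}(0)\neq\emptyset$. Given $x^0\in H$ and parameters $\lambda_k>0$, the proximal point algorithm is
$$x^{k+1}=(I+\lambda_kA)^{-1}(x^k),\qquad k=0,1,\ldots.$$
It is well defined by Minty's theorem [10], which states that $(I+\lambda A)^{-1}$ is single-valued and defined on all of $H$ for every $\lambda>0$. Equivalently,
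$$w^k:=\lambda_k^{-1}\big(x^k-x^{k+1}\big)\in A\big(x^{k+1}\big).\tag{1}$$
We also set
$$d_k:=\big|x^k-A^{-1}(0)\big|,\qquad \tau_k:=\sum_{i=0}^{k-1}\lambda_i^2,\qquad \tau_0:=0 .$$

The next lemma is classical [3] (see also [11, Lemmas 11 and 12]), and all the proofs compared in Remark 3.2 start from it.

**Lemma 2.1** *For all $k\ge0$, we have*
$$\big\|w^{k+1}\big\|\le\big\|w^k\big\|\qquad\text{and}\qquad \lambda_k^2\big\|w^k\big\|^2\le d_k^2-d_{k+1}^2.\tag{2}$$

*Proof* By (1) and monotonicity,
$$0\le\big\langle x^{k+1}-x^{k+2},\,w^k-w^{k+1}\big\rangle=\lambda_{k+1}\big(\langle w^{k+1},w^k\rangle-\|w^{k+1}\|^2\big),$$
so the Cauchy–Schwarz inequality gives the first claim. For $z\in A^{-1}(0)$, monotonicity gives $\langle x^{k+1}-z,w^k\rangle\ge0$, and hence
$$\big\|x^k-z\big\|^2=\big\|(x^{k+1}-z)+\lambda_kw^k\big\|^2\ge\big\|x^{k+1}-z\big\|^2+\lambda_k^2\big\|w^k\big\|^2.\tag{3}$$
Taking the infimum over $z$ gives the second claim. □

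## 3 Main Results

Dong's theorem asserts the outer inequality in (4), the relations (5) and the inequality (7) below, for some sequence $\{\varepsilon_k\}$. These are (16), (17) and (18) in [4]. We prove them with an explicit choice of that sequence.

**Theorem 3.1** *Let $A$ be maximal monotone with $A^{-1}(0)\ne\emptyset$, and assume that $\tau_k\to+\infty$. Let $m(k)$ be the largest $m\in\{0,\ldots,k\}$ with $\tau_m\le\tau_{k+1}/2$, and put $\varepsilon_k:=d_{m(k)}$. Then, for all $k\ge0$,*
$$\big\|\lambda_k^{-1}(x^k-x^{k+1})\big\|^2\sum_{i=0}^k\lambda_i^2\ \le\ 2\big(\varepsilon_k^2-d_{k+1}^2\big)\ \le\ 2d_0\,\varepsilon_k,\tag{4}$$
$$d_k\le\varepsilon_k\le d_0,\qquad \lim_{k\to+\infty}\varepsilon_k=\lim_{k\to+\infty}d_k.\tag{5}$$
*Moreover,*
$$\lim_{k\to+\infty}\big|A(x^k)-0\big|^2\sum_{i=0}^{k-1}\lambda_i^2=0,\tag{6}$$
*and in particular*
$$\limsup_{k\to+\infty}\big|A(x^k)-0\big|^2\sum_{i=0}^{k-1}\lambda_i^2\le 2d_0\lim_{k\to+\infty}d_k.\tag{7}$$

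*Proof* By (2), the sequence $\{d_k\}$ is nonincreasing. We have $0\le m(k)\le k$, and $m(k)\to+\infty$ because each fixed $j$ satisfies $\tau_j\le\tau_{k+1}/2$ for all large $k$. This gives (5).

Write $m=m(k)$. The choice of $m$ and the two inequalities in (2) give, in turn,
$$\frac12\big\|w^k\big\|^2\sum_{i=0}^k\lambda_i^2\ \le\ \big\|w^k\big\|^2\sum_{i=m}^k\lambda_i^2\ \le\ \sum_{i=m}^k\lambda_i^2\big\|w^i\big\|^2\ \le\ d_m^2-d_{k+1}^2\ \le\ d_0d_m .$$
This is (4). The middle term of (4) tends to zero by (5), and $|A(x^{k+1})-0|\le\|w^k\|$ by (1). Hence (6) holds, and so does (7). □

**Remark 3.1** The constant 2 in the first inequality of (4) cannot be lowered. Let $A$ be the rotation of $\mathbb R^2$ through a right angle, $x^0\neq0$ and $\lambda_k\equiv1$. Then $m(1)=1$ and (3) is an equality, so both sides equal $2\|w^1\|^2>0$ at $k=1$.

Nor can one simply take $\varepsilon_k=d_k$. Let $A=\partial|\cdot|$ on $\mathbb R$, $x^0=4$, $\lambda_0=3$, and $\lambda_k=1$ for $k\ge1$. Then $x^1=1$ and $x^2=0$, so $\|w^1\|^2\tau_2=10>8=2d_0d_1$.

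**Remark 3.2** The earlier arguments continue from Lemma 2.1 as follows.

(i) The proof in [4] takes square roots in the second inequality of (2), linearizes, and sums. It then defines $\varepsilon_k$ as a weighted harmonic mean of $d_0,\ldots,d_k$ and finds its limit by the Silverman–Toeplitz theorem. It divides by $d_i$, so finite termination is a separate case.

(ii) The proof in [9] is designed to allow random errors. In the error-free case, it shows that $\sum_k\lambda_k^2\|w^k\|^2$ converges, deduces that $\tau_{k+1}\|w^k\|^2$ has a limit, and rules out a positive limit by the Abel–Dini divergence theorem.

(iii) The standard tail argument for the weighted Olivier theorem first shows that $w^k\to0$. It then splits the sum at a fixed index $j$, lets $k\to+\infty$, and finally lets $j\to+\infty$.

(iv) Halving the index, as in [8], gives $\|w^k\|^2\sum_{i=\lceil k/2\rceil+1}^k\lambda_i^2\to0$. For $\lambda_i^2=1/(i+1)$, this sum is bounded while $\tau_k\sim\ln k$, so (6) does not follow.

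After (ii) or (iii), a sequence $\{\varepsilon_k\}$ must still be constructed and the bound for each $k$ verified. Our proof is closest to (iii). It dispenses with the preliminary limit, the iterated limit and this last step, and it uses no infinite series other than the one in the hypothesis. The full texts of [5, 6] were not available to us, so the comparison does not extend to their proofs.

Weak convergence of the iterates is not part of the statement of Dong's theorem, but it is recorded in his proof. For completeness, we include this known result [3], with the usual argument of Opial [12].

**Corollary 3.1** *Under the assumptions of Theorem 3.1, the sequence $\{x^k\}$ converges weakly to a zero of $A$.*

*Proof* By (4) and (5), $w^k\to0$. By (3), $\{\|x^k-z\|\}$ converges for every $z\in A^{-1}(0)$, so $\{x^k\}$ is bounded.

Let $p$ be the weak limit of a subsequence. For $(y,v)\in A$, we pass to the limit along this subsequence in $\langle y-x^k,v-w^{k-1}\rangle\ge0$ and obtain $\langle y-p,v\rangle\ge0$. By maximality, $0\in A(p)$.

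If $q$ is the weak limit of another subsequence, then
$$2\langle x^k,p-q\rangle=\|x^k-q\|^2-\|x^k-p\|^2+\|p\|^2-\|q\|^2$$
converges. Thus $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. A bounded sequence in $H$ with only one weak subsequential limit converges weakly to it. □

## 4 Conclusions

For a maximal monotone operator with a zero, and for regularization parameters whose squares have infinite sum, we have proved Dong's theorem and its little-o strengthening from two applications of monotonicity and one telescoping sum. The proof shows that the theorem is the Brézis–Lions argument restarted at the halfway iterate. The constant 2 is the cost of discarding up to half of the total weight, and $\varepsilon_k$ is the distance to the solution set at the restart.
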